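\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,amsmath,amsthm,amssymb,bm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Optimal Value of Semi-Infinite Linear Regression\\
and Its Inner Product Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-infinite linear regression the data consists of functions, and every
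inner product is an integral. With $n$ functions, a single Krylov iteration
takes $n$ inner products, and $\Omega(n)$ are needed to approximate the
minimizer. We ask how many are needed if only the optimal value is wanted, for
example the distance from a function to the span of $n$ others. For fixed
conditioning and accuracy the answer is sublinear, and we determine it up to a
constant factor. It is $\Theta(n^{1-1/d})$ for overdetermined problems and
$\Theta(n^{1-1/(d-1)})$ for underdetermined ones, where $d$ is the degree needed
to approximate a certain scalar function by a polynomial. The exponent jumps
exactly at the errors of best approximation. The lower bounds hold even for
randomized algorithms that make arbitrary, exact, adaptive linear measurements
of the Gram matrix.
\end{abstract}

\section{Introduction}

Let $\m A$ be a quasimatrix whose $n$ columns lie in a Hilbert space $\HH$, let
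$\m b\in\HH$, and let $\lambda\geq0$. We are interested in the number
\begin{equation}
\min_{\m x\in\R^{n}}\|\m A\m x-\m b\|_{\HH}^{2}+\lambda\|\m x\|_{2}^{2}\,.
\label{eq:silr}
\end{equation}
Shustin and Avron \cite{SA} call this problem, together with its underdetermined
counterpart, \emph{semi-infinite linear regression} (SILR). They measure cost in
function operations (FUNOPs): scalings, additions, point evaluations and inner
products. Their normal equations take $n(n+3)/2$ inner products, and their
versions of LSMR and SVRG take at least $n$ in each (outer) iteration.

These methods compute a minimizer. Often the value in Eq.~(\ref{eq:silr}) is what
one wants first, since it tells whether the columns can explain $\m b$ at all.
Moreover, the four operations are not alike. A linear combination can be kept as
an unevaluated formula, whereas an inner product calls for integration. So how
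many inner products does the value cost? Even $\m A^{*}\m b$ has $n$ entries, and
one might expect that $n$ is a barrier.

It is not. Suppose that $\lambda=0$ and that the singular values of $\m A$ lie in
$[1/2,1]$. We show that estimating Eq.~(\ref{eq:silr}) to within
$\epsilon\|\m b\|_{\HH}^{2}$ costs $\Theta(n^{1/2})$ inner products for
$\epsilon=0.2$, $\Theta(n^{2/3})$ for $\epsilon=0.1$, and $\Theta(n^{3/4})$ for
$\epsilon=0.05$. Theorem~\ref{thm:main} gives the whole staircase, with the exact
position of each step, for every continuous spectral functional of the problem.

The closest earlier work is that of Kong and Valiant \cite{KV}. Under
distributional assumptions, they estimate the unexplained variance of a well
conditioned regression from $n^{1-\Theta(1/\log(1/\epsilon))}$ random rows, and
they prove a lower bound of the same form (see also \cite{VG}). In that model
each sample reveals $n+1$ numbers and the algorithm chooses nothing. Here each
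query reveals one number, and the algorithm chooses everything. Inner products
are vector-matrix-vector queries \cite{RWZ} to a Gram matrix, and sublinear
algorithms of that kind are known for testing positive semidefiniteness
\cite{NSW}. The lower bounds of \cite{BHSW,DEM} for linear systems count whole
matrix-vector products, so they do not address budgets below one product.

Our algorithm is a Krylov iteration in which the columns are hashed into a few
buckets, afresh at each step. The plan of combining unbiased moment estimates
with a polynomial approximation comes from \cite{KV}. The same exponent
$1-1/k$ arises in classical algorithms for $k$-fold Forrelation \cite{AA,BGGS},
where the matrices are known and entries of vectors are queried.

Most of our work goes into the lower bound. We encode the error of best
approximation in a small tridiagonal matrix, as Montanaro and Shao \cite{MS} do
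for sparse matrices under entry queries. We then hide each index of this matrix
in a random direction. For inner products, rotational invariance removes the
adaptivity, which is a familiar device \cite{SWYZ,NSW}. It fails for measurements
of high rank, since one such measurement involves every direction. Our main
technical contribution is a simulation lemma which overcomes this: on the hard
instances, $m$ adaptive linear measurements reveal essentially no more than a
submatrix of order $O(m)$. Its proof is in Appendix~\ref{sec:lift}.

\section{Counting Operations on Quasimatrices}

\paragraph{Notation.}
All spaces are real, and $\dim\HH\geq n+1$. A tall quasimatrix is a linear map
$\R^{n}\to\HH$, and a wide quasimatrix is the adjoint of one. We write
$(\cdot,\cdot)$ for inner products, including the Frobenius inner product of
matrices. The norm $\|\cdot\|$ of a matrix is its spectral norm, and
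$[h]=\{1,\dots,h\}$. We denote total variation distance by $\TV$ and relative
entropy by $\KL$, and we use Pinsker's inequality $\TV\leq\sqrt{\KL/2}$ freely.
Algorithms are measurable, and may be adaptive and randomized.

\subsection{Probes}

If $\m A$ is tall, the \emph{input functions} are its columns and $\m b$. If
$\m A$ is wide, they are its rows, and $\m b\in\R^{n}$ is given explicitly. Their
Gram matrix is
\[
\m W=\begin{bmatrix}\m K & \m g\\ \m g^{\T} & \|\m b\|^{2}\end{bmatrix},\quad
\m K=\m A^{*}\m A,\quad\m g=\m A^{*}\m b\quad\text{(tall)},
\qquad\m W=\m K=\m A\m A^{*}\quad\text{(wide)}.
\]
Every function built by FUNOPs is a linear combination of the input functions.
Only inner products and point evaluations return numbers. We call these two
operations \emph{probes}.

\subsection{Two Stronger Kinds of Access}

\begin{defn}
A \emph{Gram query} specifies a matrix $\m M$ and returns the exact value of
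$(\m M,\m W)$. A \emph{function query} specifies a linear combination of the
input functions and returns a complete description of that function.
\end{defn}

An inner product is a Gram query of rank one. In an $L_{2}$ space, a general Gram
query integrates an arbitrary quadratic form in the input functions, as one could
do with a single integral if pointwise products were free. Any probe can be
answered using at most two function queries. For finite matrices, function
queries correspond to the transpose-free model \cite{DEM,HHT}.

\section{Value Estimation: Problem Statement and Examples}

Fix $0\leq\gamma<1$. An input is \emph{admissible} if $\|\m b\|=1$ and
$\gamma\m I\preceq\m K\preceq\m I$. The spectrum of $\m A\m A^{*}$ then lies in
\[
\Sp=\{0\}\cup[\gamma,1]\quad\text{(tall)},\qquad\Sp=[\gamma,1]\quad\text{(wide)}.
\]
Given a continuous $\varphi:\Sp\to\R$, define
\[
\Phi=(\m b,\varphi(\m A\m A^{*})\m b),\qquad
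E_{d}=\min_{\deg p\leq d}\,\max_{x\in\Sp}|\varphi(x)-p(x)|\,.
\]
An \emph{$\epsilon$-estimator} is an algorithm that, on every admissible input,
returns a number within $\epsilon$ of $\Phi$ with probability at least $2/3$.

\begin{thm}
\label{thm:main}
Suppose that $E_{d}<\epsilon<E_{d-1}$. Let $h=d$ in the tall case and $h=d-1$ in
the wide case, and assume that $h\geq1$. The following hold as $n\to\infty$, with
constants that depend only on $\varphi$, $\gamma$ and $\epsilon$.
\begin{enumerate}
\item There is an $\epsilon$-estimator that uses $O(n^{1-1/h})$ inner products,
$O(n)$ scalings and additions, and no point evaluations.
\item Every $\epsilon$-estimator based on Gram queries needs $\Omega(n^{1-1/h})$
queries. So does every $\epsilon$-estimator based on function queries.
\end{enumerate}
In particular, the optimal number of probes is $\Theta(n^{1-1/h})$.
\end{thm}

The hard inputs can be placed in any $(n+1)$-dimensional subspace of $\HH$. For
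instance, they can be polynomials of degree at most $n$.

\begin{rem}
No such saving is possible for the minimizer. Take $\m K=\m I$ and
$\m b=\m A\m g$, with $\m g$ uniform on the unit sphere, so that
$\m x^{\star}=\m g/(1+\lambda)$. After $t$ Gram queries we know $t$ linear
functionals of $\m g$, and the rest of $\m g$ has conditional mean zero. Hence
every estimate $\tilde{\m x}$ satisfies
$\E\|\tilde{\m x}-\m x^{\star}\|^{2}\geq(1-t/n)\|\m x^{\star}\|^{2}$.
\end{rem}

\subsection{Distance from a Function to a Subspace}

Let $\m A$ be tall, let $\lambda=0$, and let $\gamma=\kappa^{-2}$. If
$\varphi(0)=1$ and $\varphi=0$ on $[\gamma,1]$, then $\Phi$ is the squared
distance from $\m b$ to the range of $\m A$. Among polynomials of degree at most
$d$ that are bounded by one on $[\gamma,1]$, the largest value at $0$ is
$T_{d}(\frac{1+\gamma}{1-\gamma})$, where $T_{d}$ is the Chebyshev polynomial.
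Therefore
\[
E_{d}=\left(1+T_{d}\left(\frac{\kappa^{2}+1}{\kappa^{2}-1}\right)\right)^{-1}.
\]
For $\kappa=2$, Theorem~\ref{thm:main} gives the following steps.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Range of $\epsilon$ & $(\frac38,\frac12)$ & $(\frac9{50},\frac38)$ &
$(\frac{27}{392},\frac9{50})$ & $(\frac{81}{3362},\frac{27}{392})$\\
\hline
Probes & $\Theta(1)$ & $\Theta(n^{1/2})$ & $\Theta(n^{2/3})$ & $\Theta(n^{3/4})$\\
\hline
\end{tabular}
\end{center}

\subsection{Ridge Regression and Kernel Ridge Regression}

Let $\lambda>0$ and $\gamma=0$. The optimal value of Eq.~(\ref{eq:silr})
corresponds to $\varphi(x)=\lambda/(\lambda+x)$. So does the optimal value of the
underdetermined problem
$\min_{\m x\in\HH}\|\m A\m x-\m b\|_{2}^{2}+\lambda\|\m x\|_{\HH}^{2}$, which
includes kernel ridge regression \cite{SA}. For $c>1$, the error of best
approximation of $1/(c-y)$ on $[-1,1]$ in degree $d$ is
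$(c-\sqrt{c^{2}-1})^{d}/(c^{2}-1)$, by a formula of Chebyshev \cite{Ach}.
Substituting $y=1-2x$ and $c=1+2\lambda$ gives
\[
E_{d}=\frac{(\sqrt{1+\lambda}-\sqrt{\lambda})^{2d}}{2(1+\lambda)}\,.
\]
The theorem also covers the two coordinates of the L-curve: the squared residual
has $\varphi(x)=\lambda^{2}/(\lambda+x)^{2}$, and $\|\m x^{\star}\|^{2}$ has
$\varphi(x)=x/(\lambda+x)^{2}$. Finally, the wide case can be read without
quasimatrices. It determines the number of vector-matrix-vector queries, or of
general linear measurements of $\m K$, needed to estimate
$\m b^{\T}\varphi(\m K)\m b$.

\section{A Sketched Krylov Method}

A \emph{CountSketch} \cite{CCF} is a matrix $\m S\in\R^{n\times t}$ with
independent rows, each having a single random sign in a uniformly random position.
For a tall quasimatrix $\m B$, forming $\m B\m S$ takes $O(n)$ scalings and
additions. Applying $(\m B\m S)^{*}$ to a function then takes only $t$ inner
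products. Algorithm~\ref{alg:krylov} is built from this operation.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\m A$, $\m b$, a polynomial
$p(x)=\sum_{j=0}^{d}c_{j}x^{j}$, and a sketch size $t\leq n$.
\STATE If $\m A$ is tall, set $\m B=\m A$ and $\m f_{0}=\m b$. If it is wide, set
$\m B=\m A^{*}$ and $\m f_{0}=\m A^{*}\m b$.
\FOR{$j=1,\dots,h$}
\STATE Draw a new $n\times t$ CountSketch $\m S_{j}$ (use $\m S_{j}=\m I$ if $t=n$).
\STATE $\m f_{j}=(\m B\m S_{j})(\m B\m S_{j})^{*}\m f_{j-1}$
\ENDFOR
\RETURN $\sum_{j=0}^{d}c_{j}(\m f_{0},\m f_{j})$ if $\m A$ is tall, and
$c_{0}+\sum_{j=1}^{d}c_{j}(\m f_{0},\m f_{j-1})$ if it is wide.
\end{algorithmic}
\caption{\label{alg:krylov}Sketched Krylov estimate of $\Phi$.}
\end{algorithm}

\begin{prop}
\label{prop:upper}
Let $p$ attain $E_{d}$, let $L=\sum_{j}|c_{j}|$, and let
\[
t=\min\left\{n,\left\lceil 2\left(\frac{6L^{2}}{(\epsilon-E_{d})^{2}}\right)^{1/h}
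n^{1-1/h}\right\rceil\right\}.
\]
Then Algorithm~\ref{alg:krylov} is an $\epsilon$-estimator. It uses at most
$ht+h+1$ inner products and $O(hn)$ scalings and additions.
\end{prop}

\begin{proof}
The operation counts are immediate. If $t=n$, the output is
$(\m b,p(\m A\m A^{*})\m b)$, which is within $E_{d}$ of $\Phi$. Suppose that
$t<n$. For a fixed $\m y\in\R^{n}$, the vector $\m S\m S^{\T}\m y$ has mean $\m y$
and covariance
\[
t^{-1}\left(\|\m y\|^{2}\m I+\m y\m y^{\T}
-2\,\mathrm{diag}(y_{1}^{2},\dots,y_{n}^{2})\right).
\]
This matrix has norm at most $2\|\m y\|^{2}/t$ and trace at most
$n\|\m y\|^{2}/t$. Write $\m f_{j}=\m B\m B^{*}\m f_{j-1}+\bm\xi_{j}$. Conditioned
on the earlier sketches, $\bm\xi_{j}$ has mean zero. Since $\|\m B\|\leq1$, it
also satisfies, for every $\m f\in\HH$,
\[
\E\|\bm\xi_{j}\|^{2}\leq\frac{n}{t}\|\m f_{j-1}\|^{2},\qquad
\E(\m f,\bm\xi_{j})^{2}\leq\frac{2}{t}\|\m f\|^{2}\|\m f_{j-1}\|^{2}\,.
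\]
The first inequality gives $\E\|\m f_{j}\|^{2}\leq(1+n/t)^{j}$. Next,
\[
(\m f_{0},\m f_{j})=(\m f_{0},(\m B\m B^{*})^{j}\m f_{0})
+\sum_{i=1}^{j}((\m B\m B^{*})^{j-i}\m f_{0},\bm\xi_{i})\,,
\]
and the terms of the sum are centered and uncorrelated. By the second inequality,
for $j\leq h$ the variance of $(\m f_{0},\m f_{j})$ is at most
\[
\frac{2}{t}\sum_{i=0}^{j-1}\left(1+\frac{n}{t}\right)^{i}
\leq\frac{2}{n}\left(\frac{2n}{t}\right)^{h}
\leq\frac{(\epsilon-E_{d})^{2}}{3L^{2}}\,.
\]
Thus the output has mean $(\m b,p(\m A\m A^{*})\m b)$ and variance at most
$(\epsilon-E_{d})^{2}/3$. Chebyshev's inequality completes the proof.
\end{proof}

This proves the first part of Theorem~\ref{thm:main}. The iterates $\m f_{j}$ may
consist almost entirely of noise. The method works because the variance in any
one direction is smaller, by a factor of order $n$, than our bound on the total
variance.

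\section{Lower Bounds}

If $h=1$ we only need to show that one query is necessary. This holds because
$\epsilon<E_{0}$, so two admissible inputs have values more than $2\epsilon$
apart. From now on $h\geq2$.

We regard $\Phi$ as a function of $\m W$. In the wide case it equals
$\m b^{\T}\varphi(\m K)\m b$. In the tall case, if $\m K\succ0$, then
\begin{equation}
\Phi(\m W)=\varphi(0)+\m g^{\T}\psi(\m K)\m g,\qquad
\psi(x)=\frac{\varphi(x)-\varphi(0)}{x}\,.
\label{eq:psi}
\end{equation}

\subsection{Two Small Problems That Differ by a Sign}

\begin{lem}
\label{lem:small}
There are positive definite Gram matrices $\m W_{0}^{+}$ and $\m W_{0}^{-}$ of
admissible inputs, indexed by $[h]\cup O$ with $|O|\leq2$, such that:
\begin{enumerate}
\item The $[h]\times[h]$ block is tridiagonal, and the entries $(i,o)$ vanish for
$1<i<h$ and $o\in O$.
\item $\m W_{0}^{-}$ is obtained from $\m W_{0}^{+}$ by negating the entries
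$(1,o)$ and $(o,1)$ for $o\in O$.
\item In the tall case the index of $\m b$ is in $O$. In the wide case both inputs
have the same vector $\m b$, which is supported on $O$.
\item Both blocks $\m K$ have spectrum in $(\gamma,1)$, and
$|\Phi(\m W_{0}^{+})-\Phi(\m W_{0}^{-})|>2\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p$ attain $E_{d-1}$. The alternation theorem, which holds on compact subsets
of $\R$ \cite{Che}, gives points $x_{0}<\dots<x_{d}$ in $\Sp$ at which
$\varphi-p$ equals $\pm E_{d-1}$ with alternating signs. Let $\pi$ be the
probability measure on these points with
$\pi_{i}\propto\prod_{l\neq i}|x_{i}-x_{l}|^{-1}$. The sum
$\sum_{i}(-1)^{i}\pi_{i}q(x_{i})$ is a multiple of a divided difference of order
$d$, so it vanishes when $\deg q<d$. Hence the orthonormal polynomials
$p_{0},\dots,p_{d}$ of $\pi$ satisfy $p_{0}=1$ and, up to a common sign,
$p_{d}(x_{i})=(-1)^{i}$.

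Let $\m J$ be the Jacobi matrix of $\pi$, indexed by $0,\dots,d$. It is
tridiagonal with nonzero off-diagonal entries, its eigenvalues are the $x_{i}$,
and
\[
|\m e_{0}^{\T}\varphi(\m J)\m e_{d}|
=\Big|\sum_{i}(-1)^{i}\pi_{i}\big(\varphi(x_{i})-p(x_{i})\big)\Big|=E_{d-1}\,.
\]
Put $\m b^{s}=(s\m e_{0}+\m e_{d})/\sqrt{2}$ for $s=\pm1$. The two numbers
$(\m b^{s},\varphi(\m J)\m b^{s})$ then differ by $2E_{d-1}>2\epsilon$.

In the wide case let $O=\{0,d\}$ and $\m b=\m b^{+}$. Take $\m W_{0}^{+}=\m J$,
and let $\m W_{0}^{-}$ be its conjugate by $\mathrm{diag}(-1,1,\dots,1)$.

In the tall case, strict interlacing shows that the leading $d\times d$ block of
$\m J$ is positive definite. So $\m J=\m C\m C^{\T}$ with $\m C$ lower
bidiagonal. Its columns satisfy
$\m c_{i}\in\mathrm{span}(\m e_{i-1},\m e_{i})$ for $i\in[d]$, and
$\m c_{d+1}\in\mathrm{span}(\m e_{d})$. Discard $\m c_{d+1}$ if it is zero. The
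eigenvalues of $\m C^{\T}\m C$ are now the nonzero $x_{i}$. Let $\m W_{0}^{s}$ be
the Gram matrix of the input $(\m C,\m b^{s})$. The set $O$ consists of the index
of $\m b^{s}$ and, if it is present, the index $d+1$.

In both cases the first three properties hold, and the values differ by
$2E_{d-1}$. Finally, replace $\m K$ by $(1-\eta)\m K+\eta\frac{1+\gamma}{2}\m I$
and, in the tall case, $\m g$ by $(1-\eta)\m g$. For small $\eta>0$ this gives
positive definiteness and the last property, and it preserves the others.
\end{proof}

\subsection{The Chain Problem}

We will replace each index in $[h]$ by a copy of $\R^{N}$, called a \emph{layer},
and hide the index in a random direction of its layer.

\begin{defn}
Let $s=\pm1$ and $\theta>0$. Let $\m w_{1},\dots,\m w_{h}\in\R^{N}$ and
$\m G_{1},\dots,\m G_{h-1}\in\R^{N\times N}$ have independent standard Gaussian
entries. We denote by $\DD^{s}(N,\theta)$ the joint law of
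\[
\m u=s\m w_{1},\qquad
\m Y_{i}=\theta\,\m w_{i}\m w_{i+1}^{\T}+\m G_{i}\quad(1\leq i<h),\qquad
\m v=\m w_{h}\,.
\]
We call $\m u,\m v$ the \emph{ends}, and the $\m Y_{i}$ the \emph{links}.

A \emph{corner algorithm} maintains an orthonormal list in each layer. In each
round it appends one vector to every list, chosen using what it has seen so far.
If $\m V_{i}$ is the matrix formed by list $i$, the algorithm then sees
$\m V_{1}^{\T}\m u$, $\m V_{h}^{\T}\m v$, and all the matrices
$\m V_{i}^{\T}\m Y_{i}\m V_{i+1}$.
\end{defn}

\begin{lem}
\label{lem:corner}
Consider a corner algorithm with $r\leq N$ rounds, and suppose that
$\tau=\theta^{2}r\leq1/256$. The laws of its output under $\DD^{+}(N,\theta)$ and
$\DD^{-}(N,\theta)$ are at total variation distance at most
\[
2he^{-r/2}+2\sqrt{2h}\,\tau+4\sqrt{r(64\tau)^{h-1}}\,.
\]
\end{lem}

\begin{proof}
We first remove the adaptivity. Fix the algorithm's coins. The law of the data is
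invariant under separate orthogonal changes of basis in the layers. Suppose that
after $k$ rounds the lists have been completed to bases in which the data still
has law $\DD^{s}(N,\theta)$. The algorithm has seen the leading corner of order
$k$ in these bases. Its next vectors are moved to position $k+1$ by orthogonal
maps that fix the first $k$ coordinates and depend only on this corner. Such maps
preserve the conditional law of the data given the corner. By induction, the final
view has law $\DD^{s}(r,\theta)$. It therefore suffices to bound
$\TV(\DD^{+}(r,\theta),\DD^{-}(r,\theta))$.

The law of the links does not depend on $s$. By Gaussian concentration, outside
an event of probability $2he^{-r/2}$ we have $\|\m G_{i}\|\leq3\sqrt{r}$ and
$\|\m w_{i}\|\leq2\sqrt{r}$ for all $i$. These inequalities imply that
$\|\m Y_{i}\|\leq4\sqrt{r}$ for all $i$. Call links with this last property
\emph{good}.

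Given the links, the density of $\m w=(\m w_{1},\dots,\m w_{h})$ is proportional
to $\exp(-\frac12\m w^{\T}(\m D-\m F)\m w-R(\m w))$, where
\[
R(\m w)=\frac{\theta^{2}}{2}\sum_{i<h}(\|\m w_{i}\|^{2}-r)(\|\m w_{i+1}\|^{2}-r)\,.
\]
Here $\m D$ is block diagonal, with blocks $(1+\tau)\m I$ in the two end layers
and $(1+2\tau)\m I$ in the others. The matrix $\m F$ is symmetric and block
tridiagonal, with zero diagonal blocks and $(i,i+1)$ block $\theta\m Y_{i}$. For
good links we have $\|\m F\|\leq8\sqrt{\tau}\leq1/2$, and so
$\frac12\m I\preceq\m D-\m F\preceq2\m I$.

Let $\bm\Sigma=(\m D-\m F)^{-1}$. Since $\bm\Sigma\preceq2\m I$, the Gaussian
logarithmic Sobolev inequality \cite{Gro} bounds the relative entropy of the
conditional law of $\m w$ with respect to $\NN(0,\bm\Sigma)$ by the conditional
mean of $\|\nabla R\|^{2}$. Unconditionally the $\m w_{i}$ are independent, which
gives $\E\|\nabla R\|^{2}=4(h-1)\tau^{2}$. Thus, for each $s$, replacing the
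conditional law by $\NN(0,\bm\Sigma)$ on good links costs at most
$\sqrt{2h}\,\tau$ in total variation.

After this replacement, $(\m u,\m v)$ is conditionally Gaussian with mean zero and
covariance $\bm\Sigma_{s}\succeq\frac12\m I$. The two covariances differ only in
the sign of the off-diagonal block $\bm\Sigma_{1h}$. In the series
$\bm\Sigma=\sum_{k\geq0}(\m D^{-1}\m F)^{k}\m D^{-1}$, only the terms with
$k\geq h-1$ contribute to this block. Hence
$\|\bm\Sigma_{1h}\|_{F}\leq2\sqrt{r}(8\sqrt{\tau})^{h-1}$. With
$\m E=\bm\Sigma_{+}-\bm\Sigma_{-}$, the two relative entropies between these
Gaussians add up to
\[
\tfrac12\mathrm{Tr}(\bm\Sigma_{-}^{-1}\m E\bm\Sigma_{+}^{-1}\m E)
\leq2\|\m E\|_{F}^{2}=16\|\bm\Sigma_{1h}\|_{F}^{2}\,.
\]
So their total variation distance is at most $2\|\bm\Sigma_{1h}\|_{F}$. Adding
the three contributions proves the claim.
\end{proof}

A single linear measurement of a link may depend on all of its $N^{2}$ entries.
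Nevertheless, a small corner suffices to imitate such measurements. The following
lemma is proved in Appendix~\ref{sec:lift}.

\begin{lem}[Simulation lemma]
\label{lem:lift}
Consider an algorithm that makes $m\leq N/4$ exact adaptive linear measurements,
each of one end or one link. There is a corner algorithm with $4m$ rounds such
that, for both values of $s$, its output under $\DD^{s}(N,\theta)$ is within total
variation distance $5(m\theta^{2})^{1/3}$ of the output of the given algorithm
under $\DD^{s}(N,\theta/\sqrt{2})$.
\end{lem}

\subsection{Stretching the Small Problems}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Let $N=\lfloor(n-2)/h\rfloor$ and $\theta=1/(\sigma\sqrt{N})$, where $\sigma>0$ is
a small constant. Denote the entries of $\m W_{0}^{+}$ by $a_{ij}$. From a sample
of $\DD^{s}(N,\theta)$, form the symmetric matrix $\m W$ with blocks
\[
\m W_{ii}=a_{ii}\m I_{N},\quad
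\m W_{i,i+1}=\frac{a_{i,i+1}}{\theta N}\m Y_{i},\quad
\m W_{1o}=\frac{a_{1o}}{\sqrt{N}}\m u,\quad
\m W_{ho}=\frac{a_{ho}}{\sqrt{N}}\m v,\quad
\m W_{oo'}=a_{oo'}
\]
for $o,o'\in O$. Blocks not determined by these are zero. Append diagonal entries
$(1+\gamma)/2$ until $\m K$ has order $n$. In the wide case, extend $\m b$ by
zeros. The map from the sample to $\m W$ is affine and does not involve $s$.

Let $\hat{\m w}_{i}=\m w_{i}/\|\m w_{i}\|$. Define $\hat{\m W}$ in the same way as
$\m W$, with $\m Y_{i}/(\theta N)$, $\m u/\sqrt{N}$ and $\m v/\sqrt{N}$ replaced
by $\hat{\m w}_{i}\hat{\m w}_{i+1}^{\T}$, $s\hat{\m w}_{1}$ and $\hat{\m w}_{h}$.
A change of basis within the layers turns $\hat{\m W}$ into the direct sum of
$\m W_{0}^{s}$ and a diagonal matrix whose entries are among
$a_{11},\dots,a_{hh}$ and $(1+\gamma)/2$. Consequently,
$\Phi(\hat{\m W})=\Phi(\m W_{0}^{s})$. Also, uniformly in $n$, the matrix
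$\hat{\m W}$ is positive definite and its block $\m K$ has spectrum in a compact
subinterval of $(\gamma,1)$.

With probability $1-o(1)$ we have $\|\m G_{i}\|\leq3\sqrt{N}$ and
$\|\m w_{i}\|=(1+o(1))\sqrt{N}$, and therefore $\|\m W-\hat{\m W}\|\leq7\sigma$. A
continuous function on a compact interval induces a matrix function that is
uniformly continuous in the spectral norm, independently of the dimension, as one
sees by approximating it by polynomials. Apply this to $\varphi$ in the wide case
and to $\psi$ from Eq.~(\ref{eq:psi}) in the tall case. We can then fix $\sigma$
so that, with probability $1-o(1)$, the matrix $\m W$ is the Gram matrix of an
admissible input and
\[
|\Phi(\m W)-\Phi(\m W_{0}^{s})|
<\tfrac12|\Phi(\m W_{0}^{+})-\Phi(\m W_{0}^{-})|-\epsilon\,.
\]
On this event, let the input functions be the columns of $\m Q\m O\m W^{1/2}$.
Here $\m Q$ is a fixed quasimatrix with orthonormal columns, and $\m O$ is an
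independent Haar orthogonal matrix. Rounding the output of an
$\epsilon$-estimator to the nearer of $\Phi(\m W_{0}^{\pm})$ recovers $s$ with
probability at least $2/3-o(1)$.

Suppose that the estimator makes at most $t=\lfloor cn^{1-1/h}\rfloor$ queries. We
convert it into a corner algorithm.

\emph{Function queries.} Let $\m z_{1},\m z_{2},\dots$ be the coefficient vectors
of the queries. Given $\m W$ and the earlier replies, reply $k$ is the sum of its
projection on their span and a uniformly oriented vector in the orthogonal
complement of that span within the range of $\m Q$. The projection, and the length
of the second vector, are determined by the numbers $\m z_{j}^{\T}\m W\m z_{l}$
for $j,l\leq k$. A corner algorithm knows these numbers once its lists span the
layer components of $\m z_{1},\dots,\m z_{k}$. So $t$ rounds give an exact
simulation whenever $\m W$ is admissible. If the numbers seen do not form a Gram
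matrix, the corner algorithm guesses.

\emph{Gram queries.} Run the estimator on $\m W$, admissible or not, for at most
$t$ queries. Each query is answered by one linear measurement of each end and each
link. Apply Lemma~\ref{lem:lift} with $m=(h+1)t$. It gives a corner algorithm for
$\DD^{s}(N,\sqrt{2}\theta)$ with $4m$ rounds, and the simulation error is
$O((t/n)^{1/3})=o(1)$.

In both cases we obtain a corner algorithm with $r=\Theta(t)$ rounds whose two
output laws are at distance at least $1/3-o(1)$. In Lemma~\ref{lem:corner} we have
$r\to\infty$ and $\tau=O(cn^{-1/h})$, so $r\tau^{h-1}=O(c^{h})$, with implied
constants independent of $c$. The lemma bounds the same distance by
$o(1)+O(c^{h/2})$. This is a contradiction if $c$ is small enough.
\end{proof}

\section{Conclusions and Future Work}

We have shown that the optimal value of a SILR problem costs polynomially fewer
inner products than its minimizer, and that best polynomial approximation
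determines the exponent exactly. In Krylov methods the degree of the polynomial
counts iterations. Here it sets the power of $n$. Neither arbitrary quadratic
integrands nor complete knowledge of the queried functions improves that power.

Our bounds are asymptotic in $n$, and the constants deteriorate as $\epsilon$
approaches a threshold $E_{d}$. We have not determined the complexity at the
thresholds themselves. It would also be interesting to allow integrands that are
arbitrary nonlinear functions of the inputs. Their integrals are not determined by
the Gram matrix, so our lower bound does not apply to them.

\begin{thebibliography}{99}
\small
\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: a problem that optimally
separates quantum from classical computing. STOC, 2015.
\bibitem{Ach} N.~I.~Achieser. \emph{Theory of Approximation}. Ungar, 1956.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The
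gradient complexity of linear regression. COLT, 2020.
\bibitem{BGGS} S.~Bravyi, D.~Gosset, D.~Grier and L.~Schaeffer. Classical
algorithms for Forrelation. arXiv preprint, 2021.
\bibitem{CCF} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in
data streams. ICALP, 2002.
\bibitem{Che} E.~W.~Cheney. \emph{Introduction to Approximation Theory}.
McGraw-Hill, 1966.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Gro} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}
97, 1975.
\bibitem{HHT} D.~Halikias, M.~E.~Hochstenbach and A.~Townsend. Transpose-free
linear algebra. arXiv:2606.01335, 2026.
\bibitem{Jaz} A.~H.~Jazwinski. \emph{Stochastic Processes and Filtering Theory}.
Academic Press, 1970.
\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data
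regime. arXiv:1805.01626, 2018.
\bibitem{MS} A.~Montanaro and C.~Shao. Quantum and classical query complexities of
functions of matrices. arXiv:2311.06999, 2023.
\bibitem{NSW} D.~Needell, W.~Swartworth and D.~P.~Woodruff. Testing positive
semidefiniteness using linear measurements. arXiv:2204.03782, 2022.
\bibitem{RWZ} C.~Rashtchian, D.~P.~Woodruff and H.~Zhu. Vector-matrix-vector
queries for solving linear algebra, statistics, and graph problems.
arXiv:2006.14015, 2020.
\bibitem{SA} P.~F.~Shustin and H.~Avron. Semi-infinite linear regression and its
applications. arXiv:2104.05687, 2021.
\bibitem{SWYZ} X.~Sun, D.~P.~Woodruff, G.~Yang and J.~Zhang. Querying a matrix
through matrix-vector products. arXiv:1906.05736, 2019.
\bibitem{VG} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional
signal-to-noise ratios. arXiv:1602.08006, 2016.
\end{thebibliography}

\appendix

\section{\label{sec:lift}Simulating Adaptive Linear Measurements}

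We prove Lemma~\ref{lem:lift}. First we find a few directions that carry almost
all of the signal in each measurement. We then construct a simulator that uses the
real data in those directions and treats everything else as noise.

We rely on two standard facts. Suppose that $\m z\sim\NN(\bm\mu,\m I)$ is observed
through adaptively chosen linear functionals, possibly with adaptive stopping. Let
$\m P$ be the projection onto their span.
\begin{description}
\item[(G1)] Given the observations, $(\m I-\m P)(\m z-\bm\mu)$ is standard
Gaussian on the range of $\m I-\m P$.
\item[(G2)] The log-likelihood ratio of the observations, relative to $\bm\mu=0$,
is $(\bm\mu,\m P\m z)-\frac12\|\m P\bm\mu\|^{2}$.
\end{description}
Both follow by induction after orthonormalizing the functionals.

We may assume that $m\theta^{2}\leq1$. We may also fix the algorithm's coins,
since the simulator can draw them. Regard the tuple of links as one vector in a
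Euclidean space with the Frobenius norm, and put
$\m X=(\theta\m w_{i}\m w_{i+1}^{\T})_{i<h}$. A link measurement at step $k$ is an
element $\m M_{k}$ of this space, supported on one link. By Gram--Schmidt we may
take the $\m M_{k}$ to be orthonormal, replacing any redundant measurement by a
trivial measurement of an end.

Multiply the links of $\DD^{s}(N,\theta/\sqrt{2})$ by $\sqrt{2}$, and split their
noise into two independent standard Gaussian parts. By (G1), the link answers can
be written as
\[
\alpha_{k}=(\m M_{k},\m X+\m G)+\zeta_{k}\,,
\]
where $\m w$, $\m G$ and the $\zeta_{k}$ are independent and standard Gaussian.
End answers, also denoted by $\alpha_{k}$, are exact linear functions of $\m w$.
We call this the \emph{true experiment} and denote its law by $\mathbb{P}^{s}$.
Given $\m w$ and the earlier answers, a link answer has law
$\NN(q_{k}(\m w),2)$, where $q_{k}(\m w)=(\m M_{k},\m X)$.

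\subsection{Choosing the Corner}

We track $\m w$ by linearizing each measurement at the current estimate, as in the
extended Kalman filter \cite{Jaz}.

\begin{lem}
\label{lem:filter}
For each $s$ there are functions $\bm\mu_{k}^{s}$ of
$\alpha_{1},\dots,\alpha_{k-1}$ and a law $\mathbb{Q}^{s}$ of
$(\m w,\alpha_{1},\dots,\alpha_{m})$ with the following properties. Under
$\mathbb{Q}^{s}$, given the first $k-1$ answers, $\m w$ is Gaussian with mean
$\bm\mu_{k}^{s}$ and covariance at most $\m I$. Moreover,
$\TV(\mathbb{P}^{s},\mathbb{Q}^{s})\leq\theta\sqrt{m}$.
\end{lem}

\begin{proof}
Draw $\m w\sim\NN(0,\m I)$, and answer end measurements truthfully. Suppose that
before a link step $k$ the conditional law of $\m w$ is
$\NN(\bm\mu_{k}^{s},\bm\Sigma_{k})$, with $\bm\Sigma_{k}\preceq\m I$. Let
$\bar q_{k}$ be the mean of $q_{k}$ under this law. Draw the answer from
$\NN(\ell_{k}(\m w),2)$, where
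\[
\ell_{k}(\m w)=\bar q_{k}+(\nabla q_{k}(\bm\mu_{k}^{s}),\m w-\bm\mu_{k}^{s})\,.
\]
Every observation is now affine in $\m w$, so the conditional law remains Gaussian
and its covariance does not increase. The Gaussian conditioning formulas define
$\bm\mu_{k}^{s}$ for every sequence of answers, provided that we skip observations
of zero conditional variance.

We have $q_{k}(\m w)=\m w^{\T}\m B_{k}\m w$, with $\m B_{k}$ symmetric and
$\|\m B_{k}\|_{F}^{2}=\theta^{2}/2$. The difference $q_{k}-\ell_{k}$ is the same
quadratic form in $\m w-\bm\mu_{k}^{s}$, minus its mean. Its conditional second
moment is
$2\|\bm\Sigma_{k}^{1/2}\m B_{k}\bm\Sigma_{k}^{1/2}\|_{F}^{2}\leq\theta^{2}$. The
chain rule gives $\KL(\mathbb{Q}^{s}\|\mathbb{P}^{s})\leq m\theta^{2}/4$.
\end{proof}

Before step $k$ is answered, we enlarge the spans of the lists as follows. For an
end measurement, we include its vector. For a measurement of link $i$ with matrix
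$\m M$, let $\bm\mu_{k,i}^{s}$ denote the component of $\bm\mu_{k}^{s}$ in layer
$i$. We include, for \emph{both} signs $s$,
\[
\bm\mu_{k,i}^{s},\ \m M\bm\mu_{k,i+1}^{s}\quad\text{in layer }i,\qquad
\bm\mu_{k,i+1}^{s},\ \m M^{\T}\bm\mu_{k,i}^{s}\quad\text{in layer }i+1\,.
\]
This takes four rounds, with unused positions filled by a fixed rule. The lists
depend only on the earlier answers, and not on the true sign.

Let $\m P_{k,i}$ be the projection onto the span of list $i$ at this point, and
let $\m P_{k,i}^{\perp}=\m I-\m P_{k,i}$. On the space of links, define the
projections
\[
\Pi_{k}:(\m Y_{i})_{i<h}\mapsto(\m P_{k,i}\m Y_{i}\m P_{k,i+1})_{i<h},\qquad
\Pi_{0}=0,\qquad\Delta_{k}=\Pi_{k}-\Pi_{k-1}\,.
\]
Set $\omega_{k}=0$ at an end step. At a link step, set
\[
\omega_{k}=\theta^{2}\left(\|\m P_{k,i}^{\perp}\m M\m P_{k,i+1}\m w_{i+1}\|^{2}
+\|\m P_{k,i+1}^{\perp}\m M^{\T}\m P_{k,i}\m w_{i}\|^{2}
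+\|\m P_{k,i}^{\perp}\m M\m P_{k,i+1}^{\perp}\|_{F}^{2}\right).
\]
This quantity measures the signal that lies outside the corner. By the choice of
the lists, it is unchanged when $\m w$ is replaced by $\m w-\bm\mu_{k}^{s}$. Since
$\|\m M\|_{F}=1$, its mean under $\mathbb{Q}^{s}$ is at most $3\theta^{2}$. Put
$\Xi_{k}=\omega_{1}+\dots+\omega_{k}$. Markov's inequality and
Lemma~\ref{lem:filter} give, for any $\delta>0$,
\begin{equation}
\mathbb{P}^{s}(\Xi_{m}>\delta)\leq3m\theta^{2}/\delta+\theta\sqrt{m}\,.
\label{eq:stop}
\end{equation}

\subsection{The Simulator}

Extend the true experiment by recording the block
$\m Z_{k}=\Delta_{k}(\m X+\m G)$ just before the answer $\alpha_{k}$. The
algorithm does not see these blocks. The \emph{reference experiment} is defined in
the same way, except that $\m X$ is replaced by zero in the blocks and in the link
answers. Its end answers are unchanged.

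In the reference experiment, (G1) shows that the law of the next block or link
answer, given $\m w$ and the preceding record, is Gaussian and is determined by
that record alone. In particular, $\m Z_{k}$ has conditional law
$\NN(\bar{\m Z}_{k},\m C_{k})$ on the range of $\Delta_{k}$. To find $\m C_{k}$,
let $\m U$ be the operator with rows $(\m I-\Pi_{k-1})\m M_{j}$ for the link steps
$j<k$. The record reveals $\Pi_{k-1}\m G$ and $\m U\m G+\bm\zeta$, so
$\m C_{k}=\Delta_{k}(\m I+\m U^{*}\m U)^{-1}\Delta_{k}$. This operator is
invertible on the range of $\Delta_{k}$. Since
$1-\sqrt{x}\leq1-x$ on $[0,1]$ and
$\m I-(\m I+\m U^{*}\m U)^{-1}\preceq\m U^{*}\m U$, every $\m Z$ in that range
satisfies
\begin{equation}
(\m Z,(\m I-\m C_{k}^{1/2})\m Z)\leq(\m Z,(\m I-\m C_{k})\m Z)
\leq\sum_{j<k}(\m M_{j},\m Z)^{2}\,.
\label{eq:cov}
\end{equation}
Here and below, sums over $j$ run over link steps.

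The simulator has corner access to a sample of $\DD^{s}(N,\theta)$, whose links we
write as $\m Y'=\m X+\m G'$. At step $k$ it enlarges the lists as above, and it
records
\[
\m Z_{k}=\bar{\m Z}_{k}+\m C_{k}^{1/2}\Delta_{k}\m Y'\,.
\]
It answers an end measurement truthfully. It draws a link answer from the
conditional law in the reference experiment, given the record so far. This is a
corner algorithm with $4m$ rounds, and it does not use $s$.

\begin{lem}
\label{lem:kl}
Stop the true and the simulated experiments just before the first answer
$\alpha_{k}$ for which $\Xi_{k}>\delta$, if there is one. The joint laws of $\m w$
and the stopped record satisfy
$\KL(\mathrm{simulated}\,\|\,\mathrm{true})\leq\delta$.
\end{lem}

\begin{proof}
Let $\nu$ be the index of the last recorded block, and let
$\m Z=\sum_{k\leq\nu}\m Z_{k}$. Let $J$ be the set of link steps that were
answered, that is, those with $\Xi_{j}\leq\delta$. For $j\in J$ put
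\[
\beta_{j}=(\m M_{j},\m X-\Pi_{\nu}\m X),\qquad
\rho_{j}=\alpha_{j}-(\m M_{j},\m Z)\,.
\]
Let $\m R$ be the identity plus the Gram matrix of the vectors
$(\m I-\Pi_{\nu})\m M_{j}$, $j\in J$.

Fix $\m w$, so that the stopping rule depends on the record alone. In the true
experiment, the Gaussian vector $(\m X+\m G,\bm\zeta)$ is observed on the
orthogonal sum of the range of $\Pi_{\nu}$ and the span of the pairs
$((\m I-\Pi_{\nu})\m M_{j},\m e_{j})$. These pairs have Gram matrix $\m R$. By
(G2), the log-likelihood ratio of the true experiment relative to the reference
experiment is
\[
(\m X,\m Z)-\tfrac12\|\Pi_{\nu}\m X\|_{F}^{2}
+\bm\beta^{\T}\m R^{-1}\bm\rho-\tfrac12\bm\beta^{\T}\m R^{-1}\bm\beta\,.
\]
The simulated experiment differs from the reference experiment only in that
$\m C_{k}^{-1/2}(\m Z_{k}-\bar{\m Z}_{k})=\Delta_{k}\m Y'$ has conditional mean
$\Delta_{k}\m X$ instead of zero. Its log-likelihood ratio is therefore
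$(\m X,\Pi_{\nu}\m Y')-\frac12\|\Pi_{\nu}\m X\|_{F}^{2}$. Subtracting, we obtain
\begin{equation}
\KL=\E\Big[\sum_{k\leq\nu}\big(\Delta_{k}\m X,\,
(\m I-\m C_{k}^{1/2})\Delta_{k}\m Y'-\bar{\m Z}_{k}\big)
-\bm\beta^{\T}\m R^{-1}\bm\rho+\tfrac12\bm\beta^{\T}\m R^{-1}\bm\beta\Big].
\label{eq:kl}
\end{equation}
The expectation is taken in the simulated experiment. Each term is bounded by a
polynomial in the norms of finitely many Gaussian vectors, and so is integrable.

In the unstopped simulation, let $\GG_{k}$ be the $\sigma$-field generated by the
record through step $k$ and the vectors $\m P_{k,i}\m w_{i}$. The simulator
accesses $\m w$ only through these vectors. By (G1), given $\GG_{k}$, the
remaining components $\m P_{k,i}^{\perp}\m w_{i}$ are independent standard
Gaussians on their subspaces. It follows that
\begin{equation}
\E[\m X\mid\GG_{k}]=\Pi_{k}\m X,\qquad
\E[(\m M_{j},\m X-\Pi_{j}\m X)^{2}\mid\GG_{j}]=\omega_{j}\,.
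\label{eq:mart}
\end{equation}
Thus the $\Delta_{k}\m X$ are martingale differences. Also, for $k\leq m$, the
event $\{\nu\geq k\}=\{\Xi_{k-1}\leq\delta\}$ belongs to $\GG_{k-1}$.

Three kinds of terms in Eq.~(\ref{eq:kl}) now have mean zero:
\begin{itemize}
\item those containing $\bar{\m Z}_{k}$, because $\bar{\m Z}_{k}$ is
$\GG_{k-1}$-measurable;
\item those containing $\Delta_{k}\m G'$, because this vector is centered given
$\m w$ and the earlier record;
\item the term $\bm\beta^{\T}\m R^{-1}\bm\rho$, because $J$, $\m R$ and $\bm\rho$
are $\GG_{\nu}$-measurable, while $\bm\beta$ is centered given $\GG_{\nu}$.
\end{itemize}
We bound the remaining terms using Eq.~(\ref{eq:cov}) and $\m R\succeq\m I$:
\begin{align*}
\KL & \leq\E\sum_{j\in J}\Big(\sum_{j<k\leq\nu}(\m M_{j},\Delta_{k}\m X)^{2}
+(\m M_{j},\m X-\Pi_{\nu}\m X)^{2}\Big)\\
 & =\E\sum_{j\in J}(\m M_{j},\m X-\Pi_{j}\m X)^{2}
=\E\sum_{j\in J}\omega_{j}\leq\delta\,.
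\end{align*}
The first equality is the orthogonality of martingale increments, and the second
is Eq.~(\ref{eq:mart}). Both use that $\m M_{j}$ and the event $\{j\in J\}$ are
$\GG_{j}$-measurable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The total variation distance between the unstopped experiments is at most the
distance between the stopped ones, plus the probability that the true experiment
is stopped. By Lemma~\ref{lem:kl} and Eq.~(\ref{eq:stop}), it is at most
\[
\sqrt{\delta/2}+3m\theta^{2}/\delta+\theta\sqrt{m}\,.
\]
Taking $\delta=(m\theta^{2})^{2/3}$ makes this at most $5(m\theta^{2})^{1/3}$. The
simulator returns the output of the given algorithm on the simulated answers.
\end{proof}

\end{document}
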